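# A SHARP BOUND ON THE SINR LOSS OF THE EASI ALGORITHM UNDER NON-ORTHOGONAL MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Gaussian noise, the linear transformation that maximizes the output signal-to-interference-and-noise ratio (SINR) is known to be a stationary point of the cubic EASI algorithm only under orthogonal mixing. We determine the worst-case loss at high SINR when the mixing matrix is only required to have full column rank. For the cubic nonlinearity and circular sources of equal negative kurtosis, there is always a stable stationary point at which every source with optimal SINR $\lambda\ge40$ obtains at least $\lambda/2-6$. The number of sources, the conditioning and the strengths of the other sources are arbitrary. No transformation with uncorrelated outputs can guarantee a better factor than $1/2$. For smooth radial nonlinearities with positive nonlinear moments, and with all optimal SINRs large, we prove the loss factor $1+\chi^2+o(1)$, where $\chi$ is a ratio of nonlinear moments. This factor is also sharp. The results concern stationary points of the mean update, and do not assert convergence from arbitrary initial values.

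***Index Terms*—** Independent Component Analysis, Noisy Linear Models, Generalized Eigenfilters, EASI Algorithm, Polar Decomposition

## 1. INTRODUCTION

Many algorithms for independent component analysis (ICA) force their outputs to be uncorrelated. Without noise this costs nothing. With noise, the best linear estimates of the sources are correlated, and the constraint excludes them. Such algorithms are nevertheless routinely applied to noisy data, a standard example being the EASI algorithm of Cardoso and Laheld [1].

Huovinen, Shahed hagh ghadam and Valkama [2] proved that, in white noise, the suitably scaled matrix of SINR-maximizing generalized eigenfilters (M-GEF) is a stationary point of cubic EASI if and only if the mixing matrix has orthogonal columns. For other matrices they reported small losses in simulations, but gave no bound.

The cost of whitening was studied earlier in [3], and the SINR of blind separators in [4]. Small-noise expansions of the bias of FastICA for a fixed mixing matrix appear in [5]. Non-asymptotic comparisons with the optimal filter exist for a single constant modulus filter [6, 7], where no constraint couples the outputs. The algorithm of [8] reaches the optimum, given exact statistics, by abandoning whitening. Dimension-free perturbation bounds are available for tensors that are close in spectral norm to orthogonally decomposable ones [9], and the local maxima of the real, noise-free, equal-kurtosis contrast have been classified (see [10] and its references). To our knowledge, none of these works gives the worst-case loss of EASI.

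The objective of this paper is to replace the orthogonality condition of [2] by a sharp inequality.

- Proposition 2, the main result, treats the cubic nonlinearity and nonpositive kurtoses. At one stable stationary point, it bounds the loss of every sufficiently strong or sufficiently decoupled source of negative kurtosis. The loss is zero for an orthogonal column, and asymptotically at most 3 dB for equal kurtoses.
- Proposition 3 shows that, for equal negative kurtoses, every global maximizer of the contrast meets the same 3 dB guarantee for sources with optimal SINR at least 500.
- Proposition 4 treats smooth radial nonlinearities with positive nonlinear moments. It requires all optimal SINRs to exceed a threshold, which is independent of the number of sources.
- Propositions 1 and 5 show that the leading constants are optimal, and that the cubic guarantee needs a threshold.

## 2. NOISY MODEL AND OPTIMAL LINEAR FILTERS

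Consider the complex $M\times N$ model, $M\ge N$,
$$x=As+\eta, \tag{1}$$
where $A=[h_1\dots h_N]$ has full column rank. The sources are independent and have finite fourth moments, with $\mathbb Es_n=\mathbb Es_n^2=0$ and $\mathbb E|s_n|^2=1$. Their kurtoses are $\kappa_n=\mathbb E|s_n|^4-2$. The noise is zero-mean circular Gaussian, independent of $s$, with any covariance $\Sigma\succ0$. We write $e_n$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean and spectral norms.

Let $C_x=AA^H+\Sigma$. The SINR of $w^Hx$ with respect to $s_n$ is $|w^Hh_n|^2/(w^HC_xw-|w^Hh_n|^2)$. By the Cauchy–Schwarz inequality, it is maximized by column $n$ of the M-GEF matrix $E=C_x^{-1}A$. We denote the maximum by $\lambda_n$. The covariance of $E^Hx$ is
$$P=A^HC_x^{-1}A=I-(I+A^H\Sigma^{-1}A)^{-1},\qquad 0\prec P\prec I. \tag{2}$$

**Definition 1.** Put $p_n=P_{nn}$ and $\varepsilon_n=1-p_n$, so that $\lambda_n=p_n/\varepsilon_n$. The *coupling* $b_n\ge0$ of source $n$ is given by
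$$b_n^2=\frac1{p_n}\sum_{m\ne n}|P_{mn}|^2 .$$

**Remark 1.** Since $P^2\preceq P$, we have
$$b_n^2\le\varepsilon_n=1/(1+\lambda_n). \tag{3}$$
By (2), $b_n=0$ exactly when $h_n^H\Sigma^{-1}h_m=0$ for all $m\neq n$. Every $P$ with $0\prec P\prec I$ occurs: take $M=N$, $\Sigma=I$ and $A=(P(I-P)^{-1})^{1/2}$.

EASI updates an $N\times M$ demixing matrix $B$ by left multiplication, so its rows never leave their initial span. We take this span to be the signal subspace, that is, the row space of $E^H$. Stability is understood within this subspace, which is no restriction when $M=N$. Thus $B=WP^{-1/2}E^H$, and $y=Bx$ has covariance $WW^H$. For white outputs, $W$ is unitary and the gain matrix $G=BA=WP^{1/2}$ ranges over
$$\mathcal G=\{G\in\mathbb C^{N\times N}:G^HG=P\}.$$
Every $G\in\mathcal G$ has $\|G\|<1$.

**Definition 2.** For $G\in\mathcal G$, let $T_{in}(G)\in[0,\infty]$ be the tangent of the angle between column $n$ and $e_i$, so that $|G_{in}|^2=p_n/(1+T_{in}^2)$. Let $\rho_{in}=|G_{in}|^2/(1-|G_{in}|^2)$ be the SINR of output $i$ with respect to $s_n$.

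The loss factor is then
$$\lambda_n/\rho_{in}=1+T_{in}^2/\varepsilon_n. \tag{4}$$

## 3. INDEPENDENT COMPONENT ANALYSIS WITH WHITE OUTPUTS

Our basic tool is an estimate for one column of a polar factorization. Unlike the usual perturbation bounds for polar factors [11], it involves no smallest singular value.

**Lemma 1.** *Let $\tilde G\in\mathcal G$, and let $H$ be a matrix such that $\Lambda=H\tilde G^H$ is Hermitian positive semidefinite. Fix $i,n$. Let $\alpha$ and $\beta$ be the norms of column $n$ and row $i$ of $H$, respectively, with the entry $H_{in}$ removed. Suppose that $m=\sqrt{p_n}|H_{in}|-b_n\beta>0$ and that*
$$X\ge\frac{\sqrt{p_n}\,\alpha+\|H\|b_n}{m},\qquad Y\ge\frac\beta m,\qquad XY<1 .$$
*Then $T_{in}(\tilde G)\le (X+Y)/(1-XY)$.*

*Proof.* Put $f=e_i$ and $v=\tilde Ge_n/\sqrt{p_n}$, and let $\cos\theta=|f^Hv|$ with $\theta\in[0,\pi/2]$. We have
$$\tilde G^Hv=Pe_n/\sqrt{p_n}=\sqrt{p_n}\,e_n+w,\qquad w\perp e_n,\quad\|w\|=b_n. \tag{5}$$
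Hence $\Lambda v=\sqrt{p_n}He_n+Hw$. It follows that $m_0:=|f^H\Lambda v|\ge m$, and that the component of $\Lambda v$ orthogonal to $f$ has norm at most $m_0X$.

Next, $\Lambda f=\tilde GH^Hf$ is a multiple of $v$ plus a vector of norm at most $\beta\le m_0Y$. Therefore
$$v^H\Lambda v\le m_0(\cos\theta+X\sin\theta),\qquad f^H\Lambda f\le m_0(\cos\theta+Y\sin\theta).$$
Since $\Lambda\succeq0$, the product of the left sides is at least $m_0^2$. Rearranging gives $(1-XY)\sin^2\theta\le(X+Y)\sin\theta\cos\theta$. ∎

**Remark 2.** Taking $H=I$ gives
$$T_{nn}(P^{1/2})\le b_n/\sqrt{p_n}. \tag{6}$$
Thus $G=P^{1/2}$ loses at most the factor $2+1/\lambda_n$. This is the familiar square-root construction of least-squares whitening [12] and quantum detection [13]. It uses knowledge of $A$, and is not in general a stationary point of EASI.

**Proposition 1.** *For every $N\ge4$ there are $N\times N$ models, with all $\lambda_n$ equal to a number $\lambda$ arbitrarily close to $N-1$, that have the following property. Under every invertible transformation with uncorrelated outputs, some source has SINR below $\lambda/2$ at all outputs.*

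*Proof.* Let $a=N^{-1/2}(1,\dots,1)^T$ and $P=(1-\delta)(I-aa^T)+\delta aa^T$. As $\delta\downarrow0$, we have $\lambda\to N-1$ and $\operatorname{tr}P^{1/2}\to N-1$. Scale the outputs to unit variance, so that $G\in\mathcal G$.

If some source has SINR at most 1 at all outputs, we are done. Otherwise each column $n$ contains an entry with $|G_{i(n)n}|^2>1/2$, and these entries lie in distinct rows. The sum of their moduli is at most the nuclear norm of $G$, which is $\operatorname{tr}P^{1/2}$. One of them therefore has modulus at most $1-1/N+o(1)$. The best SINR of that source is at most $(N-1)^2/(2N-1)+o(1)$, and $(N-1)^2/(2N-1)<(N-1)/2$. ∎

## 4. EASI ALGORITHM AND NON-ORTHOGONAL MIXING

The EASI recursion [1] is
$$B_{t+1}=B_t-\mu\,\mathcal U(B_tx_t)B_t,\qquad \mathcal U(y)=yy^H-I+g(y)y^H-yg(y)^H .$$
A *stationary point* satisfies $\mathbb E\,\mathcal U(y)=0$. The Hermitian part of this equation says that $y$ is white, so Proposition 1 applies to every nonlinearity.

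Let $\partial,\bar\partial$ be the Wirtinger derivatives. We use componentwise nonlinearities $g_i=\bar\partial\phi_i$ under the following condition, in which $\Gamma\ge1$ is a constant.

**(R)** Each $\phi_i:\mathbb C\to\mathbb R$ is $C^4$ and depends only on the modulus of its argument. Its derivatives of order $j\le4$ at $\zeta$ are bounded by $\Gamma(1+|\zeta|)^{4-j}$. Also, $\mathbb E|s_n|^4\le\Gamma$ for all $n$.

Examples are $g_i(\zeta)=|\zeta|^2\zeta$, $g_i(\zeta)=\zeta/(1+|\zeta|^2)$ and their real multiples. The *nonlinear moments*, as in [1], are the real numbers
$$\gamma_n=\mathbb E\,\partial g_n(s_n)-\mathbb E\,g_n(s_n)s_n^* .$$

For a row vector $a$ with $\|a\|<1$, let $Y(a)=as+\sqrt{1-\|a\|^2}\,\xi$, where $\xi$ is an independent standard circular Gaussian variable. If $G\in\mathcal G$ has rows $G_i$, then $y_i$ and $Y_i=Y(G_i)$ have the same joint law with $s$. For $\|G\|<1$, define the *contrast* $F$ and the matrix $H=H(G)$ by
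$$F(G)=-\sum_i\mathbb E\phi_i(Y_i),\qquad H_{in}=G_{in}\,\mathbb E\,\partial g_i(Y_i)-\mathbb E\,g_i(Y_i)s_n^*. \tag{7}$$

**Lemma 2.** *Assume (R).*

*(i) The derivative of $F$ in the direction $\Delta$ is $2\operatorname{Re}\operatorname{tr}(H\Delta^H)$.*

*(ii) On $\mathcal G$, we have $\mathbb E\,\mathcal U(y)=-S$, where $S=HG^H-GH^H$. The stationary points are the critical points of $F$ on $\mathcal G$.*

*(iii) For a constant $C$ depending only on $\Gamma$,*
$$|H_{in}|\le C|G_{in}|^2,\qquad |H_{nn}-\gamma_nG_{nn}|\le C\sqrt{1-|G_{nn}|^2}. \tag{8}$$

*Proof.* (i) Differentiate (7) using the heat equation
$$\tfrac{d}{dv}\mathbb E\phi(\zeta+\sqrt v\,\xi)=\mathbb E\,\partial\bar\partial\phi(\zeta+\sqrt v\,\xi). \tag{9}$$

(ii) The output noise has covariance $I-GG^H$. Gaussian integration by parts gives
$$\mathbb E\,g_i(y_i)y_j^*=\delta_{ij}\,\mathbb E\,\partial g_i(y_i)-(HG^H)_{ij}. \tag{10}$$
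Since $\partial g_i$ is real, the first claim follows. For skew-Hermitian $J$, the derivative of $F(e^{tJ}G)$ at $t=0$ is $\operatorname{Re}\operatorname{tr}(J^HS)$, which gives the second.

(iii) Independence gives $\|as\|_{L^4}=O(\|a\|)$, uniformly in $N$. Write $Y_i=Y'+G_{in}s_n$ with $Y'$ independent of $s_n$. Taylor's formula and $\mathbb Es_n=\mathbb Es_n^2=0$ yield
$$\mathbb E\,g_i(Y_i)s_n^*=G_{in}\,\mathbb E\,\partial g_i(Y')+O(|G_{in}|^2).$$
Also, $\mathbb E\,\partial g_i(Y_i)=\mathbb E\,\partial g_i(Y')+O(|G_{in}|)$. This proves the first bound.

For the second, write $G_{nn}=u|G_{nn}|$ with $|u|=1$. Then $\|Y_n-us_n\|_{L^4}=O(\sqrt{1-|G_{nn}|^2})$. Replace $Y_n$ by $us_n$ in (7), bound the error by Hölder's inequality, and use $g_n(u\zeta)=ug_n(\zeta)$ and $(\partial g_n)(u\zeta)=(\partial g_n)(\zeta)$. ∎

**Definition 3.** A stationary point is *stable* if it is a local maximizer of $F$ on $\mathcal G$.

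The next lemma justifies the term, even for non-strict maxima. Its proof adapts the argument of Absil and Kurdyka [14].

**Lemma 3.** *Assume (R), with polynomial $\phi_i$ or bounded sources. A stationary point is stable if and only if it is Lyapunov stable for the mean dynamics $\dot W=-\mathbb E\,\mathcal U(y)\,W$, non-unitary perturbations included.*

*Proof.* The mean field and $F$ are real analytic near a stationary point $W_*$. This is clear for polynomials. For bounded sources, it follows by integrating against the density of $y$, which is a mixture of nondegenerate Gaussians with bounded means.

Write $W=R^{1/2}Q$ with $R=WW^H$ and $Q$ unitary, and evaluate $F$ and $S$ at $QP^{1/2}$. Let $e=\|R-I\|_F$ and $r=e+\|S\|_F$. Constants in this proof may depend on the model. Near $W_*$,
$$\tfrac d{dt}e^2=-4\operatorname{tr}\big((R-I)^2R\big)\le-2e^2,\qquad \dot Q=SQ+O(e).$$
Let $F_*$ be the value of $F$ at $W_*$. For large $c_0$, the analytic function $V=F_*-F+c_0e^2$ satisfies $\dot V\le-cr^2$ with $c>0$. Both $\|\nabla V\|$ and $\|\dot W\|$ are $O(r)$. Łojasiewicz's inequality gives $|V|^\vartheta=O(\|\nabla V\|)$ near $W_*$, for some $\vartheta\in(0,1)$.

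At a local maximizer, $V\ge0$ nearby. While $V>0$ we get $\|\dot W\|\le-c_1\frac d{dt}V^{1-\vartheta}$, and the motion stops if $V=0$. The trajectory thus has length $O(V(W(0))^{1-\vartheta})$, which proves Lyapunov stability.

Otherwise, there are unitary initial values arbitrarily near $W_*$ with $F>F_*$. The limit points of their trajectories are critical points with $F>F_*$. By Łojasiewicz's inequality, a fixed neighborhood of $W_*$ contains no such point. ∎

To construct stable points, we use the *polar step* known from symmetric FastICA and related power methods [15, 16]. For $G=WP^{1/2}\in\mathcal G$, factor $H(G)P^{1/2}=\Lambda\tilde W$ with $\Lambda\succeq0$ and $\tilde W$ unitary. Put $\tilde G=\tilde WP^{1/2}$ and $U=W\tilde W^H$. Then
$$\Lambda=H\tilde G^H,\qquad 2\operatorname{Re}\operatorname{tr}\big(H(\tilde G-G)^H\big)=\operatorname{tr}\big((I-U)\Lambda(I-U)^H\big)\ge0. \tag{11}$$
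We shall maximize $F$ over a compact region, and show that this step moves the maximizer into the interior without decreasing $F$.

### 4.1. Cubic Nonlinearity

Let $g_i(\zeta)=|\zeta|^2\zeta$, as in [2]. Then $\gamma_n=-\kappa_n$ and
$$F=-N-\tfrac12\sum_{i,n}\kappa_n|G_{in}|^4,\qquad H_{in}=-\kappa_n|G_{in}|^2G_{in}.$$
Assume that all $\kappa_n\le0$ and that they are not all zero. Then $F$ is convex. For $\kappa_n<0$, put
$$\chi_n=\max_m|\kappa_m|/|\kappa_n|,\qquad \omega_n=\chi_n/p_n^2\ge1 .$$
In this subsection we divide $F$ and $H$ by $\max_m|\kappa_m|$. The absolute row and column sums of $H$ are then at most 1, so $\|H\|\le1$ by Schur's test.

Fix a source with $\kappa_n<0$, and drop the index $n$ from its parameters. Let $r(\tau)=\min\{b+\tau,\sqrt{\varepsilon+\tau^2}\}$. Call $\tau>0$ *admissible* for this source if
$$\Psi(\tau):=\omega b(1+\tau^2)^{3/2}+\tau^3+\omega\,r(\tau)^3(1+b\tau+\tau^2)<\tau. \tag{12}$$

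**Lemma 4.** *Let $G,\tilde G\in\mathcal G$ satisfy $H(G)\tilde G^H\succeq0$. If $\tau$ is admissible for source $n$ and $T_{in}(G)\le\tau$, then $T_{in}(\tilde G)<\tau$. At a stable stationary point $G$, no value $T_{in}(G)$ is admissible for source $n$.*

*Proof.* Let $T=T_{in}(G)=\tan\theta$ and $c=\cos\theta$. Put $\nu=\sqrt p\,|H_{in}|=c^3/\omega$. In the notation of Lemma 1,
$$\sqrt p\,\alpha\le\sin^3\theta/\omega\le\nu\tau^3,\qquad \|H\|b\le\nu\,\omega b(1+\tau^2)^{3/2}.$$

Let $\ell$ be the norm of row $i$ of $G$ without $G_{in}$. Then $\ell^2\le1-pc^2=c^2(\varepsilon+T^2)$. For a second bound, decompose $e_i$ along column $n$ of $G$ and its orthogonal complement, and apply $G^H$. Formula (5), which holds throughout $\mathcal G$, gives $\ell\le cb+\sin\theta=c(b+T)$. Hence $\beta\le\ell^3\le\nu\omega\,r(\tau)^3$.

Put $x_0=\omega b(1+\tau^2)^{3/2}+\tau^3$ and $y_0=\omega\,r(\tau)^3$. Condition (12) reads
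$$x_0+(1+\tau^2)y_0<\tau(1-by_0).$$
It forces $\tau<1$ and $by_0<1$. The numbers $X=x_0/(1-by_0)$ and $Y=y_0/(1-by_0)$ are thus below $\tau$, and they satisfy the hypotheses of Lemma 1. Moreover,
$$X+Y+\tau XY\le X+(1+\tau^2)Y<\tau .$$
So $T_{in}(\tilde G)\le(X+Y)/(1-XY)<\tau$.

Now let $G$ be stable. Then $HG^H$ is Hermitian. For a unit vector $v$, the matrix $I+(e^{\mathrm it}-1)vv^H$ is unitary, and convexity gives
$$F\big(G+(e^{\mathrm it}-1)vv^HG\big)\ge F(G)-2(1-\cos t)\,v^HHG^Hv .$$
Local maximality forces $HG^H\succeq0$. If $T_{in}(G)$ were admissible, the first part with $\tilde G=G$ would give $T_{in}(G)<T_{in}(G)$. ∎

**Proposition 2.** *Assume the model (1), with all $\kappa_n\le0$ and not all zero. The cubic EASI algorithm has a stable stationary point at which (i) and (ii) hold simultaneously for all sources with $\kappa_n<0$.*

*(i) If $\omega_n^3b_n^2\le1/100$, then*
$$\frac{\lambda_n}{\rho_{nn}}\le1+\omega_n^2\,\frac{b_n^2}{\varepsilon_n}\,\big(1+15\,\omega_n^3b_n^2\big)^2. \tag{13}$$

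*(ii) If $\chi_n=1$ and $\lambda_n\ge40$, then*
$$\rho_{nn}\ge\lambda_n/2-6. \tag{14}$$

*Furthermore:*

*(iii) If $\chi_n=1$ and $\lambda_n\ge40$, then at every stable stationary point, each output with $\rho_{in}\ge25/4$ has $\rho_{in}\ge\lambda_n/2-6$.*

*Proof.* *Step 1: admissible values for (i).* Put $t=\omega b$ and $\delta=\omega^3b^2\le1/100$. Then $b\le t$ and $t^2\le\omega t^2=\delta$. If $b>0$, take $\tau=t(1+15\delta)\le1.2t$. Since $r(\tau)\le2.2t$,
$$\frac{\Psi(\tau)}t\le(1+1.44\delta)^{3/2}+1.2^3\delta+2.2^3\delta(1+2.64\delta)\le1+14.9\delta .$$
So $\tau$ is admissible. If $b=0$, all sufficiently small $\tau>0$ are admissible.

*Step 2: admissible values for (ii).* Put $u=\lambda^{-1/2}$. Then $u^2\le1/40$ and $\omega=(1+u^2)^2$. By (3), $\Psi(\tau)$ is at most
$$\bar\Psi(\tau)=u\big[(1+u^2)(1+\tau^2)\big]^{3/2}+\tau^3+(1+u^2)^2(u^2+\tau^2)^{3/2}(1+u\tau+\tau^2).$$
This function is increasing in $u$ and convex in $\tau\ge0$. Evaluating its three terms at $u^2=1/40$ gives
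$$\bar\Psi(0.4)\le0.206+0.064+0.103<0.4 .$$
At $\tau_-=u(1+11.5u^2)\le1.3u$, the three terms are at most $u+4.17u^3$, $2.2u^3$ and $4.99u^3$. Their sum is below $\tau_-$. By convexity, the whole interval $[\tau_-,0.4]$ is admissible.

If $T_{in}\le\tau_-$, then (4) gives
$$\lambda/\rho_{in}\le1+(1+u^2)(1+11.5u^2)^2\le2+24u^2+159u^4\le\frac2{1-12u^2},$$
which means that $\rho_{in}\ge\lambda/2-6$.

*Step 3: existence.* For each source covered by (i) or (ii), let $\tau_n$ be the value $\tau$ of Step 1 or $\tau_-$ of Step 2, taking the smaller if both apply. If $b_n=0$, choose $\tau_n$ so that all of $(0,\tau_n]$ is admissible. Let $\mathcal K$ be the compact set of $G\in\mathcal G$ with $T_{nn}(G)\le\tau_n$ for these sources. It contains $P^{1/2}$, by (6) and $b_n/\sqrt{p_n}\le\omega_nb_n<\tau_n$.

Let $G$ maximize $F$ on $\mathcal K$, and let $\tilde G$ be its polar step. Convexity and (11) give $F(\tilde G)\ge F(G)$. By Lemma 4, $\tilde G$ satisfies all the constraints strictly. It is therefore a local maximizer on $\mathcal G$, that is, a stable stationary point. When $b_n=0$, the last assertion of Lemma 4 forces $T_{nn}(\tilde G)=0$. Now (4) and Steps 1 and 2 give (13) and (14).

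*Step 4: assertion (iii).* If $\rho_{in}\ge25/4$, then $T_{in}^2=p_n(1/\rho_{in}-1/\lambda_n)<0.16$. Since $T_{in}$ is not admissible, Step 2 gives $T_{in}<\tau_-$. ∎

**Remark 3.** (i) If $b_n=0$, then (13) gives $\rho_{nn}=\lambda_n$ at every noise level. For negative kurtoses, this recovers the sufficiency result of [2]. It also adds stability, and it applies to each orthogonal column separately.

(ii) For fixed $\chi_n$, (3) and (13) give $\lambda_n/\rho_{nn}\le1+\chi_n^2+O(1/\lambda_n)$ as $\lambda_n\to\infty$, uniformly over all models.

(iii) For fixed $A$ and $\Sigma=\sigma^2I$, (2) gives $b_n^2/\varepsilon_n=O(\sigma^2)$. The loss in dB then tends to zero with the noise, which is consistent with the small losses observed in [2].

For equal kurtoses, a good stationary point can be specified by the contrast alone.

**Proposition 3.** *Let the nonlinearity be cubic and all kurtoses be equal and negative. At every global maximizer of $F$ on $\mathcal G$, each source with $\lambda_n\ge500$ has an output with $\rho_{in}\ge\lambda_n/2-6$.*

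*Proof.* Every contraction $Z$ is a convex combination of unitary matrices. Hence a global maximizer $G$ satisfies $F(ZG)\le F(G)$. Put $v=Ge_n/\sqrt{p_n}$, fix a row $j$, and take the contraction
$$Z=e_jv^H+(I-e_je_j^H)(I-vv^H).$$
Then $(ZG)_{jn}=\sqrt{p_n}$. Outside row $j$ and column $n$, the matrix $ZG$ agrees with $G-vw^H$, with $w$ as in (5). By convexity and $\|H\|\le1$, the sum of the fourth powers of the moduli in that block decreases by at most $4b_n$. Thus, for every $j$,
$$\sum_i|G_{in}|^4+\sum_{m\ne n}|G_{jm}|^4\ge p_n^2-4b_n>0.81. \tag{15}$$

Let $q=\max_i|G_{in}|^2$, and suppose that $q\le25/29$.

- If $q\ge1/2$, let $j$ attain the maximum. The left side of (15) is at most $q^2+2(1-q)^2<0.79$.
- If $0.3\le q\le1/2$, the same choice bounds it by $q+(1-q)^2\le0.79$.
- If $q\le0.3$, note that each of the other $N-1$ columns has at most one entry of squared modulus above $1/2$. Choose a row $j$ containing none of these entries. The left side is then at most $q+1/2\le0.8$.

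Each case contradicts (15). So some $\rho_{in}$ exceeds $25/4$, and Proposition 2(iii) applies. ∎

### 4.2. General Nonlinearities

The contrast need no longer be convex. We show instead that its curvature along the polar step is small.

**Proposition 4.** *Assume the model (1), condition (R), and $\gamma_n\ge1/\Gamma$ for all $n$. Put $\chi_n=\max_m\gamma_m/\gamma_n$ and $\lambda_{\min}=\min_n\lambda_n$. There are constants $\lambda_*$ and $C$, depending only on $\Gamma$, such that if $\lambda_{\min}\ge\lambda_*$, then EASI has a stable stationary point at which, for all $n$,*
$$\frac{\lambda_n}{\rho_{nn}}\le1+\chi_n^2\frac{b_n^2}{\varepsilon_n}+\frac C{\sqrt{\lambda_{\min}}}\le1+\chi_n^2+\frac C{\sqrt{\lambda_{\min}}}. \tag{16}$$

*Proof.* Let $\delta=\max_n\sqrt{\varepsilon_n}$, which we take small. All constants below depend only on $\Gamma$. In particular, $\gamma_n$ and $\chi_n$ are $O(1)$.

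*Step 1: the polar step is interior.* Let $\mathcal K$ consist of the $G\in\mathcal G$ with $T_{nn}(G)\le(\chi_n+1)\sqrt{\varepsilon_n}$ for all $n$. It is compact, and nonempty by (6). Let $G$ maximize $F$ on $\mathcal K$. Changing the phases of its rows, we may assume that $G_{nn}>0$.

We have $1-G_{nn}^2=O(\varepsilon_n)$. By (8), the off-diagonal absolute sums in row $n$ and column $n$ of $H=H(G)$ are $O(\varepsilon_n)$, and
$$\|H-\operatorname{diag}(\gamma_n)\|=O(\delta). \tag{17}$$
Lemma 1 now shows that the polar step satisfies
$$T_{nn}(\tilde G)\le(\chi_n+O(\delta))\,b_n+O(\varepsilon_n). \tag{18}$$
By (3) and (4), $\tilde G$ is interior to $\mathcal K$ and satisfies (16). It remains to prove that $F(\tilde G)\ge F(G)$. Put $\Delta=\tilde G-G=(I-U)\tilde G$.

*Step 2: the first-order gain.* By (17),
$$\|H\|\Lambda\succeq\Lambda^2=\tilde GH^HH\tilde G^H\succeq c\,\tilde G\tilde G^H$$
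for some $c>0$. Hence (11) gives, for some $c'>0$,
$$2\operatorname{Re}\operatorname{tr}(H\Delta^H)\ge c'\|\Delta\|_F^2. \tag{19}$$

*Step 3: the diagonal of $\Delta$.* Let $\ell_n$ be the sum of the norms of row $n$ and column $n$ of $\Delta$. We have $0\le\Lambda_{nn}=\gamma_n\tilde G_{nn}^*+O(\delta)$ and $|\tilde G_{nn}|=1-O(\delta^2)$. Thus $\tilde G_{nn}=1+O(\delta)$ and $\Delta_{nn}=O(\delta)$.

Column $n$ has the same norm in $G$ and $\tilde G$, and its off-diagonal part has norm $O(\delta)$ in both. Therefore
$$2G_{nn}\operatorname{Re}\Delta_{nn}+|\Delta_{nn}|^2=|\tilde G_{nn}|^2-G_{nn}^2=O(\delta\ell_n),$$
and so $\operatorname{Re}\Delta_{nn}=O(\delta\ell_n)$.

Since $g_n(\zeta)\zeta^*$ is real, (10) shows that $(HG^H)_{nn}$ is real. So is $\Lambda_{nn}$. Their difference is $(H\Delta^H)_{nn}=\gamma_n\Delta_{nn}^*+O(\delta\ell_n)$, which gives $\operatorname{Im}\Delta_{nn}=O(\delta\ell_n)$. Summing over $n$,
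$$\sum_n|\Delta_{nn}|^2=O(\delta^2\|\Delta\|_F^2). \tag{20}$$

*Step 4: the curvature.* Fix $n$ and $t\in[0,1]$. Let $a$ and $d$ be row $n$ of $G+t\Delta$ and of $\Delta$, respectively. Put $Y=Y(a)$, $Z=\sum_md_ms_m$, $v(t)=1-\|a\|^2$ and $\mathcal L=\partial\bar\partial$.

We have $a=e_n^T+O(\delta)$ and
$$v(t)=(1-t)v(0)+tv(1)+t(1-t)\|d\|^2=O(\delta^2).$$
Consequently $\|Y-s_n\|_{L^4}=O(\delta)$. Also, $v'=-2\operatorname{Re}(ad^H)=O(|d_n|+\delta\|d\|)$. Writing $D$ for the real differential, (9) gives
$$\frac{d^2}{dt^2}\mathbb E\phi_n(Y)=\mathbb E\Big\{D^2\phi_n(Y)[Z,Z]-2\|d\|^2\mathcal L\phi_n(Y)+2v'D\mathcal L\phi_n(Y)[Z]+(v')^2\mathcal L^2\phi_n(Y)\Big\}.$$

The last two terms contribute $O(\delta\|d\|^2+|d_n|\|d\|)$. In the first two, replace $Y$ by $s_n$, $Z$ by $Z'=Z-d_ns_n$, and $\|d\|^2$ by $\mathbb E|Z'|^2$. By (R) and Hölder's inequality, the error has the same order. After this replacement the two expectations cancel, because $Z'$ is independent of $s_n$, $\mathbb EZ'^2=0$, and
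$$D^2\phi_n[Z',Z']=2\mathcal L\phi_n|Z'|^2+2\operatorname{Re}(\partial^2\phi_n\,Z'^2).$$

Summing over rows and using (20), we get $\frac{d^2}{dt^2}F(G+t\Delta)=O(\delta\|\Delta\|_F^2)$. Together with (19), this yields
$$F(\tilde G)-F(G)\ge(c'-O(\delta))\|\Delta\|_F^2\ge0 .$$
So $\tilde G$ is an interior maximizer on $\mathcal K$, and hence a stable stationary point. ∎

**Remark 4.** If the sources share one law and the outputs share one nonlinearity, then $\chi_n=1$. The same holds for different laws if each $g_n$ is scaled to make $\gamma_n=1$, which requires knowing these moments. In both cases, under the hypotheses of Proposition 4, EASI asymptotically meets the 3 dB limit that Proposition 1 imposes on all decorrelating transformations.

## 5. EXTREMAL EXAMPLES

We now show that $1+\chi^2$ cannot be lowered in a guarantee covering all sources at once. Fix $\lambda>0$ and put $p=\lambda/(1+\lambda)$. Take $M=N=L+1$, index the sources by $0,\dots,L$, and set
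$$a=\big(\sqrt{1-p},\sqrt{p/L},\dots,\sqrt{p/L}\big)^T,\qquad P=\Big(1-\frac1L\Big)(I-aa^T)+\frac pL\,I .$$
By Remark 1 this defines a model. It has $\lambda_0=\lambda$, while $\lambda_1=\dots=\lambda_L\to\infty$ as $L\to\infty$.

Use one source law and nonlinearity for index 0, and one for all other indices. Assume that they satisfy (R) and that $\gamma_1=\chi\gamma_0\ge\gamma_0>0$.

**Proposition 5.** *In these models, take any sequence of stationary points with $\min_{j\ge1}\rho_{jj}\to\infty$ as $L\to\infty$. Then $\max_{j\ge1}\rho_{j0}\to0$, and every nonzero limit point $\rho$ of $\rho_{00}$ satisfies*
$$\lambda/\rho\ge1+\chi^2-C/\sqrt\lambda , \tag{21}$$
*with $C$ independent of $\lambda$. For the cubic nonlinearity,*
$$\lambda/\rho\ge1+\chi^2(1+1/\rho)^3, \tag{22}$$
*and if $\lambda\le9$, then $\rho_{00}\to0$.*

*Proof.* We have $|G_{jj}|^2\ge1-\delta$ for all $j\ge1$, with $\delta\to0$. Every off-diagonal entry of $G$ thus has modulus at most $\sqrt\delta$, which proves the first claim.

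By (8), the off-diagonal parts of row 0 and column 0 of $H$ have norm $O(\sqrt\delta)$. In the remaining block, the off-diagonal absolute row and column sums are $O(\delta)$. So the diagonal part $D$ of $H$ satisfies $\|H-D\|\to0$. Also, $|D_{jj}|\to\gamma_1$ uniformly in $j\ge1$.

Let $q=|G_{00}|^2$, and let $\ell$ be the norm of row 0 of $G$ without $G_{00}$. Stationarity gives $\|DG^H-GD^H\|\to0$. The off-diagonal part of column 0 of this matrix yields
$$\gamma_1\ell\le|H_{00}|\sqrt{p-q}+o(1).$$
On the other hand, $\|Ga\|^2=a^TPa=p/L$. Entry 0 of $Ga$ therefore gives $\sqrt{q/\lambda}\le\ell+o(1)$.

Pass to a subsequence along which $q$ and $|H_{00}|$ converge, and keep the same symbols for the limits. Then
$$\gamma_1^2\,q/\lambda\le|H_{00}|^2(p-q). \tag{23}$$
For $q>0$ and $\rho=q/(1-q)$, it follows that
$$\frac\lambda\rho=1+\frac{\lambda(p-q)}{pq}\ge1+\frac{\gamma_1^2}{|H_{00}|^2}.$$
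If $\rho\le\lambda/(1+\chi^2)$, then (21) is immediate. Otherwise (8) gives $|H_{00}|\le\gamma_0+O(\lambda^{-1/2})$, and (21) follows again.

In the cubic case, $|H_{00}|=\gamma_0q^{3/2}$, which gives (22). For $q>0$, (23) then also requires
$$1\le\chi^2\le\lambda q^2(p-q)\le4\lambda p^3/27 .$$
The right side is at most $0.972$ when $\lambda\le9$, so in that range $q=0$. ∎

Sequences of the kind assumed here exist by Proposition 2 in the cubic case, and by Proposition 4 in general when $\lambda\ge\lambda_*$. Thus (16) and (21) match up to $O(\lambda^{-1/2})$.

For the cubic nonlinearity and equal kurtoses, (22) gives $\rho\le\lambda/2-3/2$, so (14) is within an additive 4.5 of the best possible guarantee. The table evaluates these two bounds.

| Optimal SINR $\lambda$ | Guaranteed by (14) | Ceiling from (22) | Worst-case loss |
|---|---|---|---|
| 40 | 14 | 18.5 | 3.3 to 4.6 dB |
| 100 | 44 | 48.5 | 3.1 to 3.6 dB |
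| 1000 | 494 | 498.5 | 3.02 to 3.07 dB |

A threshold is unavoidable as well. In these models with the cubic nonlinearity, a source with optimal SINR 9 (about 9.5 dB) is asymptotically lost at every stationary point that keeps the SINRs of the stronger sources growing. The near-optimality seen with four sources in [2] therefore does not extend to all models.

## 6. CONCLUSIONS

The orthogonality condition for optimality of EASI has been extended to a quantitative bound for all full-rank mixing matrices. With the cubic nonlinearity and equal negative kurtoses, one stable stationary point gives every source with $\lambda_n\ge40$ an SINR of at least $\lambda_n/2-6$. With smooth radial nonlinearities, positive nonlinear moments and all optimal SINRs large, the worst-case loss factor tends to exactly $1+\chi_n^2$. For equal moments this is 3 dB, the loss that output decorrelation already imposes.

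We have not determined the exact threshold for a nonzero simultaneous guarantee in the cubic equal-kurtosis case, which lies between 9 and 40. Nor do we claim that the recursion reaches these stationary points from every initial value.
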